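# Sample-optimal Learning of Quantum Markov Trees via Testing of Quantum Conditional Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-structured distribution on $n$ variables can be learned to KL divergence $\varepsilon$ from $\widetilde\Theta(n/\varepsilon)$ samples, even when the tree is unknown. Its quantum counterpart is a mixed state of $n$ qudits that is Markov on a tree. For such states the best bound we know of is $\widetilde O(n^2/\varepsilon)$ copies [Gao and Yu, 2022], and it requires the tree to be a known path.

We show that $\widetilde\Theta(n/\varepsilon)$ copies are necessary and sufficient, for every fixed local dimension, to find an $\varepsilon$-approximate tree and to learn the state in relative entropy. The tree is unknown, and nothing is assumed about degrees, eigenvalues or edge strengths. We also show that quantum memory is essential: a learner that measures one copy at a time needs $\Omega(n^2/\varepsilon)$ copies. Our optimal learner is not computationally efficient, but we give a polynomial-time learner that uses $\widetilde O(n^{3/2}/\varepsilon)$ copies.

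The upper bounds have two main ingredients. The first is a tester that distinguishes zero quantum conditional mutual information from at least $\tau$ with $\widetilde O(1/\tau)$ copies. The second is a deterministic, polynomial-time, black-box reduction from tree learning to such testing. It answers a question of Bhattacharyya, Gayen, Price and Vinodchandran [STOC 2021].

## 1 Introduction

Graphical models make high-dimensional learning feasible by imposing conditional independence, and trees are the best understood case. Chow and Liu [CL68] showed that the best tree for a distribution is a maximum spanning tree of its pairwise mutual informations. When the distribution is itself tree-structured, their algorithm needs only $\widetilde O(n/\varepsilon)$ samples [BGPV21, DP21]. This paper studies the same problem for *quantum graphical models* [LP08], where each sample is a copy of an unknown mixed state.

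Let $\rho$ be a state on a set $V$ of $n\ge3$ sites, each of dimension $d$. Write $S(A)$ for the von Neumann entropy of the marginal on $A\subseteq V$, and let
$$I(A;B\mid C)=S(AC)+S(BC)-S(C)-S(ABC).$$
For a tree $T$ on $V$, the state is *$T$-structured*, or a *quantum Markov tree*, if $I(A;B\mid C)=0$ whenever $C$ separates $A$ from $B$ in $T$. Examples include classical tree models written in arbitrary local bases, products of entangled pairs, and Gibbs states of commuting nearest-neighbour Hamiltonians on a tree at any temperature [BP12].

For a spanning tree $\widehat T$, define
$$\mathsf{wt}(\widehat T)=\sum_{xy\in\widehat T}I(x;y),\qquad \Delta_\rho(\widehat T)=\sum_{v}S(v)-S(V)-\mathsf{wt}(\widehat T).$$
Classically, $\Delta_\rho(\widehat T)$ is the KL divergence to the best $\widehat T$-structured distribution. If $\rho$ is $T$-structured, it equals $\mathsf{wt}(T)-\mathsf{wt}(\widehat T)$, and we call $\widehat T$ *$\varepsilon$-approximate* when it is at most $\varepsilon$.

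A quantum Chow–Liu algorithm is known when the marginals are given exactly [DM21]. With finitely many copies, one can estimate every weight to accuracy $\varepsilon/2n$ by classical shadows [HKP20], at a cost of $\widetilde O(n^2/\varepsilon^2)$ copies. Gao and Yu [GY22] learn a quantum Markov chain of *known* order to infidelity $\varepsilon$ from $\widetilde O(n^2/\varepsilon)$ copies. These bounds leave open whether the near-linear classical rate is attainable. We show that it is, but only with measurements that act on several copies jointly.

Throughout, $\widetilde O$ hides factors polynomial in $d$ and in the logarithms of the other parameters.

### 1.1 Our results

We begin with the tester.

**Lemma 1.1.** *For a state on three sites $x,y,s$ and $\tau\in(0,1)$, one can distinguish $I(x;y\mid s)=0$ from $I(x;y\mid s)\ge\tau$ with probability $9/10$, using $\widetilde O(1/\tau)$ copies and $\mathrm{poly}(d,1/\tau)$ time.*

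Bhattacharyya et al. [BGPV21, Section 2.4] asked whether tree structure learning reduces to conditional independence testing as a black box. It does, and the reduction is efficient.

**Theorem 1.2.** *Let $\rho$ be a quantum Markov tree, for instance a classical one. Suppose each triple $(x,y\mid s)$ of distinct sites is labelled, so that "dependent" implies $I(x;y\mid s)>0$ and "independent" implies $I(x;y\mid s)\le\tau$. From the labels alone, a deterministic polynomial-time algorithm finds an $n\lceil\log_2n\rceil^2\tau$-approximate tree.*

Our main result is the following, where $\mathsf D$ is the quantum relative entropy.

**Theorem 1.3.** *Let $\varepsilon\in(0,1)$. From $\widetilde O(n/\varepsilon)$ copies of a quantum Markov tree $\rho$ with unknown tree, a learner can output, with probability $9/10$:*

1. *an $\varepsilon$-approximate tree $\widehat T$;*
2. *a nearest-neighbour Hamiltonian on $\widehat T$ whose Gibbs state $\sigma$ satisfies $\mathsf D(\rho\|\sigma)\le\varepsilon$;*
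3. *a randomized sequence of $n$ channels, each on at most two sites, that prepares a state of fidelity at least $1-\varepsilon$ with $\rho$.*

The measurement in Theorem 1.3 comes from a minimax argument, and we claim no time bound for it. In polynomial time we lose a factor $\sqrt n$.

**Theorem 1.4.** *A quantum algorithm achieves the guarantees of Theorem 1.3 with $\widetilde O(n^{3/2}/\varepsilon)$ copies in $\mathrm{poly}(n,d,1/\varepsilon)$ time.*

Finally, we give lower bounds. A *single-copy* learner measures each copy separately. Each measurement may act on all $n$ sites and may depend on earlier outcomes.

**Theorem 1.5.** *Let $d=2$, let $n$ be at least a large constant, and let $\varepsilon$ be at most a small constant. Suppose that, for every quantum Markov tree, a learner outputs an $\varepsilon$-approximate tree with probability $1/2$. Then it uses $\Omega(n/\varepsilon)$ copies, and $\Omega(n^2/\varepsilon)$ copies if it is a single-copy learner. The same bounds hold for describing a state of fidelity at least $1-\varepsilon$.*

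Thus Theorem 1.3 is optimal up to logarithmic factors for fixed $d$. For fixed $\varepsilon$, single-copy structure learning takes $\widetilde\Theta(n^2)$ copies, with the upper bound given by classical shadows. So the polynomial-time learner of Theorem 1.4 beats every single-copy learner, efficient or not.

### 1.2 Additional related works

The structure of exact quantum Markov chains was determined in [HJPW04]. General Gibbs states can be learned when the interaction strengths and degrees are bounded [AAKS21, BLMT24], and we assume neither. Cohen [Coh26] recovers the topology of pure tree tensor network states under an identifiability assumption. Flammia and O'Donnell [FO24] give tomography in relative entropy and use it to test unconditional quantum mutual information. Gao, Wang and Aragam [GWA25] reduce exact recovery of classical poly-forests to testing, assuming strong faithfulness.

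**Deviation from the classical analyses.** The idea of testing conditional mutual information at scale $\varepsilon/n$, rather than estimating edge weights, is due to [BGPV21]. It was carried out for Gaussians in [WGTAB24, GKS24]. Three things change in the quantum setting.

1. Conditional mutual information is not the divergence to the nearest Markov chain [ILW08]. Our tester rests on a stability inequality instead (Lemma 4.2).
2. The classical proofs apply the chain rule to the estimates, all of which come from one empirical distribution or covariance matrix. Estimates of overlapping quantum marginals need not be consistent. Theorem 1.2 needs no such consistency.
3. A measurement disturbs the copy, so one sample cannot simply be reused for all $n^3$ tests.

**Comparison with shadow tomography.** The third difficulty is the subject of shadow tomography and threshold search [Aar18, AR19, BO21]. We use two tools of this kind, Lemmas 4.3 and 4.4, and claim neither as new. We recall the first, with the idea of iterating the pretty good measurement, from [JHL26]. We recall the second, with the idea of counting disturbed copies, from [COPW26]. These two attributions are from memory, so we prove both lemmas in full. Used directly to estimate the edge weights, such tools still require order $n^2/\varepsilon^2$ copies.

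### Organization of the paper

Section 2 contains preliminaries and Section 3 an overview. Section 4 proves Lemma 1.1 and shows how to run many tests on the same copies. Section 5 proves Theorems 1.2–1.5, and Section 6 concludes.

## 2 Preliminaries

Logarithms are natural unless a base is shown. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, and the Bures distance is $b(\rho,\sigma)=(2-2\sqrt{F(\rho,\sigma)})^{1/2}$. We ignore rounding errors, which can be made inverse polynomially small.

**Fact 2.1** (standard; see [Wat18]).

1. Strong subadditivity says that $I(A;B\mid C)\ge0$. For single sites, $I(x;y\mid s)\le2\log d$ and
$$I(x;y)\le I(x;s)+I(x;y\mid s).\tag{1}$$
2. Relative entropy does not increase under partial trace.
3. $b(\rho,\sigma)$ is the least Euclidean distance between purifications of $\rho$ and $\sigma$, and $b^2\le-\log F\le\mathsf D(\rho\|\sigma)$.
4. In some orthonormal basis, the outcome distributions of $\rho$ and $\sigma$ have classical fidelity $F(\rho,\sigma)$.
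5. The Holevo information of an ensemble is nonnegative, does not increase under partial trace, and is at most the entropy of the weights.

Root a spanning tree $\widehat T$ and order the sites so that parents come first. The chain rule gives
$$\Delta_\rho(\widehat T)=\sum_vS(v\mid\mathrm{pa}(v))-S(V)=\sum_vI\big(v;\ \text{other earlier sites}\mid\mathrm{pa}(v)\big).\tag{2}$$
Hence $\Delta_\rho(\widehat T)\ge0$ for every state, with equality when the state is $\widehat T$-structured.

**Definition 2.2 (Question).** A *question on $k$ copies* is a yes/no measurement on a *block* $\rho^{\otimes k}$. Its *value* $p$ is the probability of yes. An answer is *invalid* if it is yes and $p\le0.1$, or if it is no and $p\ge0.9$. Otherwise it is *valid*.

Fix constants $a<a'$. Repeating a question $O(1)$ times and thresholding gives a new question, whose value is at most $0.1$ when $p\le a$ and at least $0.9$ when $p\ge a'$. A majority vote over $O(\log(1/\delta))$ fresh blocks gives a valid answer with probability $1-\delta$. By attaching a fixed ancilla to each block, we may take every question to be a projector.

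## 3 Overview of our results

### 3.1 Overview of the testers

**Conditional mutual information tester.** We learn the three-site marginal and evaluate the conditional mutual information of the estimate. An estimate at Bures distance $\eta$ costs about $1/\eta^2$ copies, and each entropy may be wrong by about $\eta$. Near a Markov chain, however, the first-order errors must cancel. Otherwise, reversing the perturbation would make the conditional mutual information negative. Reflecting a purification makes this argument quantitative.

**Many tests on the same copies.** We phrase every step of the learner, including tomography, as a question. Any polynomial number of questions can be answered from polylogarithmically many blocks (Lemma 4.3). They can also be answered efficiently from about $\sqrt H$ blocks, provided at most $H$ answers are yes (Lemma 4.4).

### 3.2 Overview of structure learning

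**The reduction.** We look for a *witness* $s$ that splits the current set $U$ into small classes that are nearly independent given $s$, and then recurse. Borderline tests may be answered either way. As a result, $U$ need not be connected in the true tree, and the only witnesses may lie outside $U$. We therefore keep for each site a *gate* in $U$ that stands in for it. The errors of gates appear to double at each level, but a shortcutting argument shows that they only add.

**Efficient learning.** Given the witnesses, union-find computes all classes at one level with $O(n)$ yes answers. Trying every candidate witness would produce too many yes answers, so we treat "does $s$ split $U$?" as a single larger question.

**Lower bounds.** We hide a matching. Each qubit is excited with probability about $\varepsilon/n$, and matched qubits share an excitation coherently. One copy holds few excitations, so measuring it reveals little about the $n^2$ possible coherences.

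## 4 Proofs of conditional mutual information testers

### 4.1 Tomography from questions

**Lemma 4.1.** *Let $\rho$ be a state in dimension $N$, and let $\gamma\in(0,1)$. There is a $\mathrm{poly}(N,\log(2/\gamma))$-time procedure that asks adaptively chosen questions, each on $\mathrm{poly}(N,\log(2/\gamma))/\gamma$ copies. If all answers are valid, it outputs a state $\sigma\succ0$ with $\mathsf D(\rho\|\sigma)\le\gamma$.*

*Proof.* Let $\eta$ be small, with $2N\eta^2\le1$, and put $\kappa=2\eta\sqrt N$. Among Hermitian matrices of trace one, let $\mathcal K$ be the Frobenius ball of radius $\eta^2$ around $(1-2N\eta^2)\rho+2\eta^2\mathbb 1$. Every $\omega\in\mathcal K$ satisfies $\omega\succeq\eta^2\mathbb 1$ and $\|\omega-\rho\|\le3N\eta^2<\kappa^2$.

Run the ellipsoid method, and let $\sigma$ be the current centre. If $\sigma\not\succeq\eta^2\mathbb 1$, an eigenvector separates $\sigma$ from $\mathcal K$. Otherwise let $e_a$ be an eigenbasis of $\sigma$, with eigenvalues $s_a$. For each vector $v$ of the form $e_a$, $(e_a+e_c)/\sqrt2$ or $(e_a+ie_c)/\sqrt2$, put $p=\langle v|\rho|v\rangle$ and $q=\langle v|\sigma|v\rangle$. For each sign, ask whether the empirical frequency $\hat p$ of $v$ on $k=\lceil40/\kappa^2\rceil$ copies satisfies
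$$\pm(\sqrt{\hat p}-\sqrt q)\ge\tfrac32\kappa .$$
We have $\mathbb E(\sqrt{\hat p}-\sqrt p)^2\le1/k$. So a valid yes implies $\pm(\sqrt p-\sqrt q)>\kappa$, and a valid no implies $\pm(\sqrt p-\sqrt q)<2\kappa$.

After a yes we have $\pm(p-q)>\kappa^2$, so $|v\rangle\langle v|$ separates $\sigma$ from $\mathcal K$. By the volume bound, within $O(N^4\log(1/\eta))$ iterations we reach a centre at which all answers are no. Output it.

At that centre, put $s=\max(s_a,s_c)\ge\eta^2$. Each test vector supported on $\{a,c\}$ has $|p-q|\le2\kappa(2\sqrt s+2\kappa)=O(N\eta\sqrt s)$. By polarization, $|(\rho-\sigma)_{ac}|=O(N\eta\sqrt s)$. The logarithm is operator concave, so it lies below its tangent at $\sigma$. This gives
$$\mathsf D(\rho\|\sigma)\le\sum_{a,c}|(\rho-\sigma)_{ac}|^2\,\frac{\log s_a-\log s_c}{s_a-s_c},$$
where the quotient is read as $1/s_a$ if $s_a=s_c$. The quotient is at most $(1+2\log(1/\eta))/s$, so the sum is $O(N^4\eta^2\log(1/\eta))$. Choose $\eta$ to make this at most $\gamma$. ∎

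### 4.2 Conditional mutual information testing upper bound

**Lemma 4.2.** *Let $\rho,\sigma$ be states on sites $x,y,s$ with $b(\rho,\sigma)=\eta\le1$. Then*
$$I(x;y\mid s)_\rho\le2I(x;y\mid s)_\sigma+4\eta^2\log(2ed/\eta^2).$$

*Proof.* Extend entropy homogeneously to positive semidefinite operators by $S(X)=-\operatorname{tr}X\log X+(\operatorname{tr}X)\log\operatorname{tr}X$. Let $f\ge0$ be the resulting homogeneous extension of $I(x;y\mid s)$.

Put $\chi(X,Y)=S(X+Y)-S(X)-S(Y)$. This is $\operatorname{tr}(X+Y)$ times a Holevo information. With subscripts denoting marginals,
$$f(X+Y)-f(X)-f(Y)=(\chi_{xs}-\chi_s)-(\chi_{xys}-\chi_{ys}).$$
Both brackets lie in $[0,\chi_{xys}]$ by Fact 2.1(5). Therefore
$$|f(X+Y)-f(X)-f(Y)|\le\chi(X,Y).\tag{3}$$

Choose purifications $\psi$ of $\sigma$ and $\psi+\zeta$ of $\rho$ with $\|\zeta\|=\eta$. Let $\rho'$ and $Z$ be the unnormalized marginals of $\psi-\zeta$ and $\zeta$. We have
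$$(\psi+\zeta)(\psi+\zeta)^\dagger+(\psi-\zeta)(\psi-\zeta)^\dagger=2(\psi\psi^\dagger+\zeta\zeta^\dagger),$$
so $\rho+\rho'=2(\sigma+Z)$.

Let $G=S(\psi\psi^\dagger+\zeta\zeta^\dagger)$. Rank-one operators have entropy zero, so Fact 2.1(5) gives $\chi(\rho,\rho')\le2G$ and $\chi(\sigma,Z)\le G$. It also gives
$$G\le(1+\eta^2)\log(1+\eta^2)-\eta^2\log\eta^2\le\eta^2\log(2e/\eta^2).$$
Now use $f(\rho')\ge0$ and apply (3) twice:
$$f(\rho)\le f(\rho+\rho')+2G=2f(\sigma+Z)+2G\le2f(\sigma)+2f(Z)+4G .$$
Since $f(Z)\le2\eta^2\log d$, the lemma follows. ∎

*Proof of Lemma 1.1.* Choose $\gamma=\Theta(\tau/\log(2d/\tau))$ with $4\gamma\log(2ed/\gamma)\le\tau/4$. Run Lemma 4.1 with $N=d^3$, answering each question by a majority vote on fresh copies. With probability $9/10$ we obtain $\sigma$ with $b(\rho,\sigma)^2\le\gamma$.

Let $\hat I=I(x;y\mid s)_\sigma$, and apply Lemma 4.2 in both directions. If the true value is $0$, then $\hat I\le\tau/4$. If it is at least $\tau$, then $\hat I\ge3\tau/8$. Answer "dependent" exactly when $\hat I>0.3\tau$. ∎

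We regard this whole procedure as one question $\mathrm{Dep}(x,y\mid s)$ on $\widetilde O(1/\tau)$ copies, with yes meaning dependent. Its value $p(x,y\mid s)$ is at most $0.1$ when $I(x;y\mid s)=0$, and at least $0.9$ when $I(x;y\mid s)\ge\tau$.

### 4.3 Answering all questions at once

**Lemma 4.3.** *For any $M$ questions on a block, there is a measurement on $O(\log^4(2M/\delta))$ blocks that, for every state, answers all of them validly with probability $1-\delta$.*

*Proof.* Measurements with outcomes in $\{0,1\}^M$ form a compact convex set. By the minimax theorem, it suffices to succeed on average over an arbitrary finitely supported prior on block states $\omega_i$.

Let $k=\lceil\log_2(9M/\delta)\rceil$, $\eta=0.15/k$ and $r=\lceil\max(16,k)/\eta^2\rceil$. We perform $k$ rounds, each on $r$ fresh blocks. Given the current posterior $\mu$, put $W_i=\mu_i\omega_i^{\otimes r}$ and $W=\sum_iW_i$. Apply the pretty good measurement $\{W^{-1/2}W_iW^{-1/2}\}_i$ on the support of $W$, and update $\mu$.

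*One round.* We use a mean-square version of the Barnum–Knill bound [BK02]. Let $i$ be the true index and $i'$ the outcome. Both have law $\mu$. For real numbers $\phi_i$, put $\Phi=\sum_i\phi_iW_i$. Then
$$\mathbb E(\phi_i-\phi_{i'})^2=2\,\mathbb E\phi_i^2-2\operatorname{tr}(\Phi W^{-1/2}\Phi W^{-1/2}).$$
For any Hermitian $O$, two applications of Cauchy–Schwarz give
$$2\operatorname{tr}(\Phi O)-\operatorname{tr}(\Phi W^{-1/2}\Phi W^{-1/2})\le\operatorname{tr}(OW^{1/2}OW^{1/2})\le\operatorname{tr}(WO^2).$$
Consequently,
$$\mathbb E\operatorname{Var}(\phi_i\mid i')\le\mathbb E(\phi_i-\phi_{i'})^2\le2\sum_i\operatorname{tr}\big(W_i(O-\phi_i)^2\big).\tag{4}$$

*Contraction.* Fix one question, with values $p_i$. After $t$ rounds, let $a_t$ be the posterior mass of $\{p_i\le0.4-2\eta t\}$, and let $c_t$ be that of $\{p_i\ge0.6+2\eta t\}$. Condition on the first $t<k$ rounds, and set $u=0.4-2\eta(t+1)$.

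Let $\phi$ equal $1$ below $u$, equal $0$ above $u+\eta$, and be linear in between. In (4), take $\phi_i=\phi(p_i)$ and $O=\phi(\hat p)$, where $\hat p$ is the observable giving the fraction of yes outcomes on the $r$ blocks. The mean squared error of $O$ is always at most $1/(4r\eta^2)$. When $p_i>u+2\eta$, it is at most $e^{-2r\eta^2}$ by Hoeffding's inequality. So the new posterior variance $Y$ of $\phi_i$ satisfies
$$2\,\mathbb EY\le a_t/16+4e^{-2k}.$$
In the same way, the new posterior variance $Y'$ of $\phi(1-p_i)$ satisfies $2\,\mathbb EY'\le c_t/16+4e^{-2k}$.

The new posterior gives mass at least $1/2$ to $\{p_i\ge1/2\}$ or to $\{p_i\le1/2\}$. In the first case $a_{t+1}\le2Y$, and in the second $c_{t+1}\le2Y'$. Moreover, $\mathbb Ea_{t+1}\le a_t$ and $\mathbb Ec_{t+1}\le c_t$. By Cauchy–Schwarz,
$$\mathbb E\sqrt{a_{t+1}c_{t+1}}\le\mathbb E\sqrt{2Yc_{t+1}}+\mathbb E\sqrt{2Y'a_{t+1}}\le\tfrac12\sqrt{a_tc_t}+4e^{-k}.$$
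Iterating gives $\mathbb E\sqrt{a_kc_k}\le9\cdot2^{-k}\le\delta/M$.

Answer yes exactly when $c_k>a_k$. This answer is invalid with probability $\mathbb E\min(a_k,c_k)\le\delta/M$. The measurements did not depend on the question, so a union bound finishes the proof. ∎

### 4.4 Answering questions efficiently

**Lemma 4.4.** *Suppose an algorithm asks at most $M$ adaptively chosen questions and never receives more than $H\ge1$ yes answers. Then $O(\sqrt{H/\delta}\,\log(4M/\delta))$ blocks suffice to answer all of them validly with probability $1-\delta$. The overhead in time is polynomial.*

*Proof.* Let $\lambda=\sqrt{\delta/(20H)}$, and keep the same $r=\lceil(10/\lambda)\log(4M/\delta)\rceil$ blocks throughout. Define
$$h(a)=\frac1{1+e^{-\lambda(a-r/2)}},\qquad f_1=\sqrt h,\qquad f_0=\sqrt{1-h}.$$
For a question $\Pi$, let $A=\sum_{j=1}^r\Pi_j$, where $j$ indexes the blocks. Measure with Kraus operators $f_1(A)$ for yes and $f_0(A)$ for no. To implement this, compute $A$ coherently, rotate an extra qubit accordingly, uncompute $A$, and measure that qubit.

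For the analysis, let $\psi$ purify one block. Put $R=\sum_j(\mathbb 1-\psi\psi^\dagger)_j\succeq0$, which counts disturbed blocks and initially has expectation zero. Stop the process just after the first invalid answer, if there is one.

*Growth of $R$.* Let $J=\sum_j(\Pi\psi\psi^\dagger(\mathbb 1-\Pi))_j$. Then $\|J\|\le r/2$, the operator $J$ raises $A$ by one, and $R+J+J^\dagger$ commutes with $A$. Define
$$g(a)=1-\sum_{l=0}^1f_l(a)f_l(a+1)=\tfrac12\sum_{l=0}^1\big(f_l(a+1)-f_l(a)\big)^2.$$
Then
$$\sum_lf_l(A)Rf_l(A)-R=Jg(A)+g(A)J^\dagger .$$
We have $(f_0')^2+(f_1')^2\le\lambda^2h/4$ and $h(a+1)\le e\,h(a)$. So both $g(a)$ and $g(a-1)$ are at most $\lambda^2h(a)$. Also, $Jg(A)=\sqrt{g(A-1)}\,J\sqrt{g(A)}$. Hence, in any state, one question raises the expectation of $R$ by at most $r\lambda^2\langle h(A)\rangle=r\lambda^2\Pr[\text{yes}]$. Summing over the questions,
$$\mathbb E\langle R\rangle_{\rm final}\le r\lambda^2H.\tag{5}$$

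*Invalid answers make $R$ large.* Suppose $\Pi$ has value at most $0.1$. The triangle inequality gives $\Pi\preceq0.2\cdot\mathbb 1+2(\mathbb 1-\psi\psi^\dagger)$. Therefore
$$R\succeq A/2-0.1r\succeq0.1r-0.2r\cdot\mathbf 1\{A<0.4r\}.$$
Since $h(a)\le e^{-\lambda r/10}$ for $a<0.4r$, we get
$$f_1(A)Rf_1(A)\succeq0.1r\,h(A)-0.2r\,e^{-\lambda r/10}.$$
The symmetric inequality holds for a no answer to a question of value at least $0.9$. Summing over the branches that end in an invalid answer,
$$\mathbb E\langle R\rangle_{\rm final}\ge0.1r\Pr[\text{invalid}]-0.2rMe^{-\lambda r/10}.$$
Together with (5), this gives $\Pr[\text{invalid}]\le10\lambda^2H+2Me^{-\lambda r/10}\le\delta$. ∎

## 5 Proofs of structure learning results

### 5.1 Reduction from tree learning to testing

Let $L=\lceil\log_2n\rceil$. A *$\tau$-split* of $U\subseteq V$ consists of a witness $s\in V$ and a partition of $U\setminus\{s\}$ into classes of size at most $|U|/2$. We require $I(x;y\mid s)\le\tau$ whenever $x$ and $y$ lie in different classes.

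> **Algorithm 1:** $\mathrm{Build}(U,g)$, where the gate map $g:V\to U$ is the identity on $U$.
>
> 1. If $|U|=2$, return the edge on $U$.
> 2. Obtain a $\tau$-split of $U$ with witness $s$, and let $c=g(s)$.
> 3. For each class $C\ne\{c\}$, let $U'=C\cup\{c\}$. Set $g'(v)=g(v)$ if $g(v)\in U'$, and $g'(v)=c$ otherwise. Call $\mathrm{Build}(U',g')$.
> 4. Return the union of the resulting trees.

The initial call, at depth $0$, is $\mathrm{Build}(V,\mathrm{id})$. Note that $s\in U$ implies $s=c$. So the sets $U'$ cover $U$ and meet only in $c$, and the output is a spanning tree. For the same reason,
$$\sum_{U\text{ at a given depth}}(|U|-1)\le n-1.\tag{6}$$
Since $|U'|-2\le(|U|-2)/2$, splits occur only at depths $0,\dots,L-1$.

**Claim 5.1.** *In a call at depth $\ell$, every $v\in V$ and $x\in U\setminus\{g(v)\}$ satisfy $I(x;v)\le I(x;g(v))+\ell\tau$.*

*Proof.* For $a,a'\ne x$, write $a\to a'$ if $I(x;a)\le I(x;a')+\tau$. We show by induction that there is a walk from $v$ to $g(v)$ in which every vertex after the first is a witness of one of the $\ell$ ancestor calls. At depth $0$ the empty walk works.

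Consider a child call $(U',g')$ of $(U,g)$, and let $x\in U'\setminus\{g'(v)\}$. If $g(v)\in U'$, keep the old walk. Otherwise $g'(v)=c$, and both $x$ and $y=g(v)$ differ from $c$, hence also from $s$. They lie in different classes, so $y\to s$ by (1). Concatenate the old walk from $v$ to $y$, this arc, and the old walk from $s$ to $g(s)=c$. This completes the induction.

After its cycles are removed, the walk visits each witness at most once. It therefore has at most $\ell$ arcs. ∎

**Lemma 5.2.** *For any choice of $\tau$-splits, the output of Algorithm 1 has weight within $nL^2\tau$ of the maximum.*

*Proof.* Let $\mathsf{opt}(U)$ be the maximum weight of a spanning tree on $U$. Consider a split at depth $\ell$, and root an optimal tree on $U$ at $c$. Whenever a site $x$ has a parent $y\ne c$ in a different class, reattach $x$ to $c$. By (1) and Claim 5.1,
$$I(x;y)\le I(x;s)+\tau\le I(x;c)+(\ell+1)\tau .$$
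The modified tree is a union of spanning trees of the sets $U'$. Hence
$$\mathsf{opt}(U)\le\sum_{U'}\mathsf{opt}(U')+L\tau(|U|-1).$$
Sum over all calls and use (6). ∎

We find splits with a union-find procedure, $\mathrm{Classes}(U,s)$. Start with the singletons of $U\setminus\{s\}$ and scan all pairs $x,y$. If $x$ and $y$ are currently in different classes, test $(x,y\mid s)$, and merge their classes if the answer is "dependent". The procedure receives fewer than $|U|$ such answers. Every pair that ends in different classes was declared independent.

*Proof of Theorem 1.2.* Run $\mathrm{Classes}(U,s)$ for each $s\in V$ until all classes have size at most $|U|/2$. Such an outcome is a $\tau$-split.

To see that one occurs, let $s$ be a *centroid* of $U$ in the true tree $T$. This means that each component of $T-s$ contains at most $|U|/2$ members of $U$. Sites in different components have $I(x;y\mid s)=0$, so they are never merged. The theorem now follows from Lemma 5.2. ∎

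### 5.2 From the tree to the state

Root $\widehat T$ at $v_1$ and order the sites $v_1,\dots,v_n$ with parents first. Let $F_v=\{v,\mathrm{pa}(v)\}$, with $F_{v_1}=\{v_1\}$.

**Lemma 5.3.** *Let $\sigma_v\succ0$ be states on $F_v$, not necessarily consistent with each other, such that*
$$\Delta_\rho(\widehat T)+\sum_v\mathsf D(\rho_{F_v}\|\sigma_v)\le\varepsilon.$$
*Then outputs 2 and 3 of Theorem 1.3 can be computed from them in polynomial time.*

*Proof.* Let $\sigma_v'=\operatorname{tr}_v\sigma_v$, which is the scalar $1$ at the root. Put $K=\sum_v(\log\sigma_v-\log\sigma_v')$. By (2), every state $\omega$ satisfies
$$-S(\omega)-\operatorname{tr}\omega K=\Delta_\omega(\widehat T)+\sum_v\Big[\mathsf D(\omega_{F_v}\|\sigma_v)-\mathsf D(\omega_{\mathrm{pa}(v)}\|\sigma'_v)\Big].\tag{7}$$
The right side is nonnegative by Fact 2.1(2), and it is at most $\varepsilon$ for $\omega=\rho$.

Let $\sigma=e^K/\operatorname{tr}e^K$ be the Gibbs state of $-K$. Taking $\omega=\sigma$ in (7) gives $\log\operatorname{tr}e^K\le0$. Thus
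$$\mathsf D(\rho\|\sigma)=-S(\rho)-\operatorname{tr}\rho K+\log\operatorname{tr}e^K\le\varepsilon .$$

For output 3 we follow the recovery argument of Sutter, Berta and Tomamichel. Let $z=(1+it)/2$, and let $\beta$ be the probability density $\beta(t)=\frac\pi2(1+\cosh\pi t)^{-1}$. Their multivariate Golden–Thompson inequality [SBT17] states that, for Hermitian $H_j$,
$$\log\operatorname{tr}e^{\sum_jH_j}\le\int\beta(t)\log\Big\|\prod_je^{zH_j}\Big\|_2^2\,dt .$$

Draw $t\sim\beta$ and prepare $\sigma_{v_1}$. Then, for $v=v_2,\dots,v_n$, apply the channel
$$X\mapsto\sigma_v^{z}(\sigma'_v)^{-z}(X\otimes\mathbb 1_v)(\sigma_v')^{-\bar z}\sigma_v^{\bar z}.$$
Let $\bar\sigma\succ0$ be the resulting state, averaged over $t$.

The inequality above and Jensen's inequality give $\operatorname{tr}e^{K+\log G}\le\operatorname{tr}G\bar\sigma$ for every $G\succ0$. The Gibbs variational principle gives $S(\rho)+\operatorname{tr}\rho(K+\log G)\le\log\operatorname{tr}e^{K+\log G}$. Together,
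$$\operatorname{tr}\rho\log G-\log\operatorname{tr}G\bar\sigma\le-S(\rho)-\operatorname{tr}\rho K\le\varepsilon .$$
Take the supremum over $G$ diagonal in the basis given by Fact 2.1(4) for $\rho$ and $\bar\sigma$. The left side becomes the KL divergence between the two outcome distributions. Hence $F(\rho,\bar\sigma)\ge e^{-\varepsilon}\ge1-\varepsilon$. ∎

### 5.3 Learning quantum Markov trees: upper bound

In the next two proofs, set $\tau=\varepsilon/(2nL^2)$ and $\gamma=\varepsilon/(2n)$.

*Proof of Theorem 1.3.* Apply Lemma 4.3 to all the questions $\mathrm{Dep}(x,y\mid s)$. This uses $O(\log^4n)$ blocks of $\widetilde O(n/\varepsilon)$ copies each. Valid answers satisfy the hypothesis of Theorem 1.2, which returns $\widehat T$ with $\Delta_\rho(\widehat T)\le\varepsilon/2$.

Next, run the $n$ procedures of Lemma 4.1 for the marginals $\rho_{F_v}$ in lockstep, with accuracy $\gamma$. There are $\widetilde O(1)$ steps. In each step, answer the at most $n$ pending questions by Lemma 4.3 on fresh blocks. This again costs $\widetilde O(n/\varepsilon)$ copies.

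Choose the failure probabilities to sum to $1/10$, and apply Lemma 5.3. ∎

### 5.4 Learning quantum Markov trees in polynomial time

*Proof of Theorem 1.4.* By repetition, derive two questions from $\mathrm{Dep}(x,y\mid s)$, whose value we write as $p$.

- $\mathrm{Dep}_1$: a valid yes implies $p>0.1$, and a valid no implies $p<0.5$.
- $\mathrm{Dep}_2$: a valid yes implies $p>0.5$, and a valid no implies $p<0.9$.

Consider the graph on $U\setminus\{s\}$ with edge set $\{xy:p(x,y\mid s)\ge0.5\}$. Call $s$ *good for $U$* if all components of this graph have size at most $|U|/2$.

Define a further question $\mathrm{Bal}(U,s)$ as follows. Run $\mathrm{Classes}(U,s)$ with the tests $\mathrm{Dep}_1$, answering them by Lemma 4.4 with $H=|U|$ and $\delta=0.1$. Say yes if all classes have size at most $|U|/2$. By deferring measurements, this is a polynomial-size question on $\widetilde O(\sqrt{|U|}/\tau)$ copies. It has two properties.

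- If $s$ is a centroid of $U$ in $T$, valid answers never merge different components of $T-s$. So $\mathrm{Bal}(U,s)$ has value at least $0.9$.
- Under valid answers, every pair with $p\ge0.5$ ends in one class. So if $s$ is not good, $\mathrm{Bal}(U,s)$ has value at most $0.1$.

We run Algorithm 1 one depth at a time, using fresh copies for each application of Lemma 4.4.

*Finding witnesses.* Group the sets $U$ at this depth by size, with $2^j\le|U|<2^{j+1}$ in group $j$. By (6), group $j$ has at most $2n/2^j$ sets. For each of them, ask $\mathrm{Bal}(U,s)$ for successive $s\in V$, and stop at the first yes. One application of Lemma 4.4 serves the whole group, at a cost of
$$\widetilde O\big(\sqrt{n/2^j}\big)\cdot\widetilde O\big(\sqrt{2^j}/\tau\big)=\widetilde O(\sqrt n/\tau)$$
copies. If the answers are valid, the two properties show that every $U$ receives a good witness.

*Finding classes.* For every $U$ at this depth, run $\mathrm{Classes}$ with its witness and the tests $\mathrm{Dep}_2$. By (6), there are fewer than $n$ yes answers in total. So one application of Lemma 4.4 costs $\widetilde O(\sqrt n/\tau)$ copies.

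Under valid answers, merges occur only along pairs with $p>0.5$. Since the witness is good, the classes have size at most $|U|/2$. Pairs in different classes have $p<0.9$, and hence $I(x;y\mid s)<\tau$. We have therefore found $\tau$-splits, and Lemma 5.2 gives $\Delta_\rho(\widehat T)\le\varepsilon/2$.

*Learning the marginals.* The $n$ procedures of Lemma 4.1 ask $\widetilde O(n)$ questions altogether. Lemma 4.4 answers them with $\widetilde O(\sqrt n/\gamma)$ copies. Now apply Lemma 5.3.

Outside the definition of $\mathrm{Bal}$, Lemma 4.4 is applied $O(L^2)$ times. Giving each application failure probability $\Theta(1/L^2)$ costs only logarithmic factors. The total is $\widetilde O(n^{3/2}/\varepsilon)$ copies, and every step takes polynomial time. ∎

### 5.5 Structure learning lower bounds

Let $C$ be a large absolute constant, and assume $\varepsilon\le1/C$. Put $q=C\varepsilon/n\le1/n$ and $\pi=\mathrm{diag}(1-q,q)$. For a pair $e$ of qubits, let $X_e=|01\rangle\langle10|+|10\rangle\langle01|$. This operator commutes with $\pi\otimes\pi$.

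Choose a uniformly random sequence of $k=\lfloor n/4\rfloor$ disjoint pairs $e_1,\dots,e_k$, and let
$$\rho=\pi^{\otimes n}\prod_{i=1}^k\big(\mathbb 1+\tfrac12X_{e_i}\big).$$
This state is a product over the hidden pairs and the remaining sites. It is therefore $T$-structured for every tree $T$ that contains the pairs. Every one-site marginal is $\pi$. Each hidden pair has mutual information
$$q(1-q)\big(\tfrac32\log\tfrac32+\tfrac12\log\tfrac12\big)\in[q/8,\,q],$$
and all other pairs have mutual information zero.

**Claim 5.4.** *There is a constant $c>0$ such that the following holds. Suppose a learner uses $m\le c/q$ copies, or is a single-copy learner using $m\le cn/q$ copies. If it outputs a list of at most $n^2/1000$ pairs, then the list contains at least half of the hidden pairs with probability at most $1/5$.*

*Proof.* Fix $i$ and reveal all hidden pairs except $e=e_i$. Then $e$ is uniform among at least $n^2/8$ pairs of the remaining sites. The revealed pairs are in a known state, so we absorb them into the learner's measurements.

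On the remaining sites the state is $\rho_e=\rho_0(\mathbb 1+X_e/2)$, where $\rho_0$ is a tensor power of $\pi$. Let $P_e$ and $P_0$ be the corresponding laws of the learner's transcript. Under $P_0$ the list is independent of $e$, so it contains $e$ with probability at most $0.008$.

For arbitrary measurements, data processing gives
$$\mathrm{KL}(P_e\|P_0)\le m\,\mathsf D(\rho_e\|\rho_0)\le mq\le c.$$

For a single-copy learner, condition on the past, and let $\{M_y\}$ be the next measurement. Put
$$p_y=\operatorname{tr}M_y\rho_0,\qquad \omega_y=\rho_0^{1/2}M_y\rho_0^{1/2}/p_y,$$
so that $\sum_yp_y\omega_y=\rho_0$. Under $\rho_e$, outcome $y$ has probability $p_y(1+z_{y,e})$, where $z_{y,e}=\frac12\operatorname{tr}\omega_yX_e$. We have $|z_{y,e}|\le1/2$ and $\sum_yp_yz_{y,e}=0$. Since $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$, this step contributes at most $\sum_yp_yz_{y,e}^2$ to $\mathrm{KL}(P_0\|P_e)$.

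Let $a_u=|0\rangle\langle1|$ on site $u$, and let $W=\sum_ua_u^\dagger a_u$ count the excitations. The matrix $\Gamma_{uv}=\operatorname{tr}(\omega_ya_u^\dagger a_v)$ is positive semidefinite, and $z_{y,uv}=\operatorname{Re}\Gamma_{uv}$. Therefore
$$\sum_ez_{y,e}^2\le\tfrac12\|\Gamma\|_2^2\le\tfrac12(\operatorname{tr}\Gamma)^2\le\tfrac12\operatorname{tr}\omega_yW^2 .$$
The average of the right side over $y$ is $\frac12\operatorname{tr}\rho_0W^2\le\frac12(nq+n^2q^2)\le nq$. By the chain rule,
$$\mathbb E_e\,\mathrm{KL}(P_0\|P_e)\le\frac{m\cdot nq}{n^2/8}\le8c .$$

In both cases, Pinsker's inequality shows that, for small $c$, the list contains $e_i$ with probability at most $1/10$. This holds for each $i$, so Markov's inequality proves the claim. ∎

*Proof of Theorem 1.5.* We turn each kind of successful output into a list as in Claim 5.4. A list that is too long is replaced by the empty list.

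A tree has $n-1\le n^2/1000$ edges. If it misses half of the hidden pairs, then $\Delta_\rho(\widehat T)\ge kq/16>\varepsilon$ for large $C$. So the edges of an $\varepsilon$-approximate tree form such a list.

Now suppose $F(\rho,\sigma)\ge1-\varepsilon$, so that $\eta=b(\rho,\sigma)\le\sqrt{2\varepsilon}$. Let $\rho^{(1)}$ and $\sigma^{(1)}$ be the $n\times n$ blocks of these states on strings of Hamming weight one. Put $w=q(1-q)^{n-1}\ge q/3$. The off-diagonal entries of $\rho^{(1)}$ equal $w/2$ on the hidden pairs and $0$ elsewhere.

Project optimal purifications onto weight one. Since $\operatorname{tr}\rho^{(1)}\le nq$, the difference $E=\sigma^{(1)}-\rho^{(1)}$ satisfies
$$\|E\|_1\le\eta\,(2\sqrt{nq}+\eta),\qquad\text{and hence}\qquad\|E\|_1/w=O(n/\sqrt C).$$

List the pairs with $|\sigma^{(1)}_{uv}|\ge w/4$. Every misclassified pair has $|E_{uv}|\ge w/4$. The missed hidden pairs are disjoint, so there are at most $2\|E\|_1/w=O(n/\sqrt C)$ of them. The wrongly listed pairs number at most $16\|E\|_2^2/w^2=O(n^2/C)$. For large $C$ and $n$, the list therefore has at most $n^2/1000$ pairs and contains at least half of the hidden ones.

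By Claim 5.4, success with probability $1/2$ requires $m>c/q=\Omega(n/\varepsilon)$. For single-copy learners it requires $m>cn/q=\Omega(n^2/\varepsilon)$. ∎

## 6 Conclusion

For fixed local dimension, quantum Markov trees of unknown structure have the same sample complexity as classical trees, up to logarithmic factors. Attaining this rate requires joint measurements on several copies.

Three questions remain open. The first is whether $\widetilde O(n/\varepsilon)$ copies suffice in polynomial time, since our efficient learner uses a factor $\sqrt n$ more. The second is the single-copy complexity of structure learning as a function of $\varepsilon$, which lies between $\Omega(n^2/\varepsilon)$ and $\widetilde O(n^2/\varepsilon^2)$. The third is the optimal polynomial dependence on $d$.
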